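# The Cost of Restarting Policy Evaluation in Average Reward Reinforcement Learning: A Lower Bound for Statewise Improvement Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $Q$-$P$-Learning algorithm of Gosavi (2004) resets its $Q$-factors in every phase and evaluates the current policy from fresh simulation. We determine what this design costs when simulation proceeds in sweeps of one sample per state-action pair. The problems have bounded reward rates, transition times in $[1,H]$, and a state that is reached in expected time at most $H$. We allow arbitrary learning rates and supply an accurate average reward free of charge. The improvement rule at a state may be any function of the $Q$-factor differences observed there in all phases. On examples with polynomially many states, every such scheme needs $\Omega(H^2/\varepsilon^2)$ sweeps to produce an $\varepsilon$-optimal policy. If each phase estimates $Q$-factors to within $H/10$ with high probability, the bound rises to $\Omega(H^3/\varepsilon^2)$, even with unit transition times. For a fixed number of actions, the latter bound is attained up to logarithmic factors. In contrast, a method based on uniformization needs only $\tilde O(H/\varepsilon^2)$ sweeps.

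**Keywords:** reinforcement learning, average reward, policy iteration, lower bounds

## 1. Introduction

A semi-Markov decision problem (SMDP) under average reward can be uniformized and then solved as a Markov decision problem (MDP), or it can be attacked directly by policy iteration. Gosavi (2004) argued that the second route suits reinforcement learning better, and proposed $Q$-$P$-Learning. Each phase of that algorithm estimates the average reward of the current policy, sets the $Q$-factors to zero, and learns them from a new simulation. The results are stored as $P$-factors, which define the next policy. The convergence analysis argues that a finite phase is enough, but it does not bound the length of a phase.

One might hope to obtain an optimal bound by tuning the learning rates or by using the $P$-factors more carefully. They could, for example, be averaged over phases, passed through a softmax, or acted upon only when a difference is significant. We show that no change of this kind removes a polynomial penalty in the horizon. Under the assumptions of Sections 2 and 3, the numbers of sweeps are as follows. The upper bounds are for a fixed number of actions, and a tilde hides logarithms.

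| Method | Sweeps for a loss of order $\varepsilon$ |
|---|---|
| Restart schemes with arbitrary learning rates | $\Omega(H^2/\varepsilon^2)$ |
| Restart schemes with roughly accurate phases | $\tilde\Theta(H^3/\varepsilon^2)$ |
| Uniformization with estimated mean times | $\tilde O(H/\varepsilon^2)$ |

For MDPs, the best possible order is $H/\varepsilon^2$ up to a logarithm (see Zurek & Chen, 2026, and the work reviewed there). The guarantees for policy mirror descent in Li, Wu and Lan (2024) and Arda and Eryilmaz (2026) are cubic in the mixing time. Arda and Eryilmaz also prove a cubic lower bound for estimating the $Q$-factors of a given policy to a prescribed precision. This leaves open whether a good improvement rule could manage with less precise estimates. Our bound concerns the policies produced, and its accuracy requirement does not involve $\varepsilon$.

Several lower bounds are known for individual algorithms. Bertsekas and Tsitsiklis (1996, Section 6.2) give a chain on which adversarial errors accumulate in approximate policy iteration. Li et al. (2024) show that discounted $Q$-Learning loses one horizon factor. The preprint *Closing the horizon gaps* (2026) shows that sampling noise sustains error accumulation in fitted $Q$-iteration. Barua and Khodadadian (2026) treat natural policy gradient over a finite horizon, and Paczolay et al. (2026) prove oracle bounds for black-box policy gradient feedback. We know of no earlier bound that exceeds the minimax rate for all statewise improvement rules, with unlimited memory, on tabular problems.

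Section 2 fixes the notation and Section 3 defines restart schemes. The example is built in Section 4 and analyzed in Section 5. Section 6 proves the upper bounds, and Section 7 lists open questions. Two lemmas are proved in the appendices.

## 2. The semi-Markov decision framework

The state space $S$ and the action sets are finite. Simulating action $a$ in state $i$ returns a next state $j$, a reward $r$ and a transition time $t$, all of which may be random. The means of $r$ and $t$ are $\bar r(i,a)$ and $y(i,a)$. An MDP is the case $t\equiv1$. Policies are stationary and may be randomized. We use a quantitative form of Assumption A of Gosavi (2004).

*Assumption A(H):* Every transition satisfies $1\le t\le H$ and $|r|\le t$. There is a known state $s$ such that, from every state-action pair and under every policy, the expected time until the next arrival at $s$ is at most $H$.

Let $\mathcal M(H)$ be the class of such problems. Let $R_\pi$ and $T_\pi$ be the expected reward and duration of a cycle from $s$ to $s$ under policy $\pi$. The average reward is $\rho_\pi=R_\pi/T_\pi$. Its maximum $\rho^*$ is attained by a deterministic policy (Puterman, 1994). The *loss* of $\pi$ is $\rho^*-\rho_\pi$. The $Q$-factor $Q_\pi(i,a)$ is the expected sum of $r-\rho_\pi t$ from $(i,a)$ until the next arrival at $s$.

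A *sweep* consists of one independent simulated transition from every state-action pair. We measure cost in sweeps. Throughout, $H\ge100$ and $0<\varepsilon\le1/2$, and $C$ denotes an absolute constant that may change from line to line.

## 3. Restart schemes

### 3.1. Policy evaluation

Suppose that a phase has a policy $\pi$, an average reward estimate $\rho$, and $n$ sweeps. Write $(j_m,r_m,t_m)$ for the sample of $(i,a)$ in sweep $m$. In synchronous form, the $Q$-$P$-Learning update starts from $Q^0=0$ and sets

$$Q^m(i,a)=(1-\beta_m)Q^{m-1}(i,a)+\beta_m\left[r_m-\rho t_m+V^{m-1}(j_m)\right].\tag{1}$$

Here $\beta_m\in[0,1]$ and $V^m(j)=\sum_{a'}\pi(a'|j)Q^m(j,a')$, except that $V^m(s)$ is fixed at $0$.

It is convenient to allow a larger class of methods. Let $\omega=(m_1,\dots,m_q)$ be a list of distinct sweep numbers. The *path* from $(i,a)$ along $\omega$ makes its first jump with the sample of $(i,a)$ in sweep $m_1$. It then draws an action from $\pi$, makes its second jump with the sample of the new pair in sweep $m_2$, and so on. It ends on arrival at $s$ or when the list is exhausted. Its *return* is the sum of $r-\rho t$ over its jumps.

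An *evaluator* is a probability distribution on lists, chosen before the samples are drawn. Its output $Q(i,a)$ is the return averaged over the list and the action draws.

Update (1) is an evaluator: include each $m$ independently with probability $\beta_m$, and list the included numbers in decreasing order. This follows by induction on $n$, by conditioning on whether $n$ is included. Averages of the iterates of (1) and averages of truncated Monte Carlo returns are also evaluators. Since the entries of a list are distinct, the path along any fixed list is distributed as a truncated trajectory of the SMDP.

Call an evaluator *$H$-accurate* if the following holds for every MDP in $\mathcal M(H)$, every $\pi$ and every single pair $(i,a)$, when $\rho=\rho_\pi$:

$$\Pr\big(|Q(i,a)-Q_\pi(i,a)|>H/10\big)\le H^{-6}.\tag{2}$$

The $Q$-factors can be of order $H$, so (2) asks only for a fixed fraction of their range.

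### 3.2. The class of algorithms

A *restart scheme* has the following steps.

*Step 1:* Fix the number of phases $K$, their lengths $n_1,\dots,n_K\ge1$, their evaluators, and an initial policy $\pi_1$. These may depend on $H$, $\varepsilon$ and the state and action sets. Perform Steps 2–4 for $k=1,\dots,K$.

*Step 2:* Obtain, at no cost, a number $\rho_k$ with $|\rho_k-\rho_{\pi_k}|\le\varepsilon/H$. The exact value is allowed.

*Step 3:* Simulate $n_k$ new sweeps. Apply the $k$th evaluator with $\pi_k$ and $\rho_k$ to obtain $Q_k$.

*Step 4:* Announce a message of $b$ bits, which may depend on the true SMDP and on everything observed so far. At each state $i$, compute $\pi_{k+1}(\cdot|i)$ by an arbitrary measurable rule from $i$, $k$, the messages, and the differences

$$Q_{k'}(i,a)-Q_{k'}(i,a'),\qquad k'\le k.$$

The initial policy and the rules may share a random seed. The cost of the scheme is $N=\sum_kn_k$.

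*Comment 1.* Synchronous $Q$-$P$-Learning uses (1), takes $b=0$, and is greedy with respect to the latest differences.

*Comment 2.* Step 4 also covers averaged $P$-factors, switching thresholds, softmax rules, and unregularized natural policy gradient or mirror descent. The message allows a global step size to be computed from the data and rounded to $b$ bits, as in conservative policy iteration (Kakade & Langford, 2002).

## 4. The example

### 4.1. SMDP model

Put

$$L=\lfloor H/4\rfloor,\qquad \eta=2\varepsilon,\qquad\theta=\eta/L^3,$$

and let $\kappa$ be either $1$ or $L$. A *lottery* is a random variable with density $\varphi(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. All lotteries are independent. Let $[x]$ denote $x$ rounded toward zero to a multiple of $\theta$.

There are $L$ layers of $W$ decision states each, where $W$ will be chosen in Section 5. Each decision state $i$ has two actions, *go* and *stop*, and its own waiting state $z_i$. There are also payout states $(u,q)$, where $u\in[-1,1]$ is a multiple of $\theta$ and $1\le q\le L$. In the table, $U$ and $U'$ are new lotteries at every transition.

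| State and action | Reward | Time | Next state |
|---|---|---|---|
| $s$ | $0$ | $1$ | uniform in layer 1 |
| $i$, go | $\eta$ | $1$ | uniform in the next layer, or $s$ after layer $L$ |
| $i$, stop | $\kappa U$ | $\kappa$ | $z_i$ |
| $z_i$ | $0$ | $1$ | $([U'],1)$ with probability $1/L$, otherwise $z_i$ |
| $(u,q)$ | $u$ | $1$ | $(u,q+1)$, or $s$ if $q=L$ |

The expected time to reach $s$ is at most $4L$, so the problem lies in $\mathcal M(H)$. For $\kappa=1$ it is an MDP. The use of a rare transition to make a value hard to estimate is familiar from Azar, Munos and Kappen (2013).

The scheme sees the actions under the names 1 and 2. A *labelling* assigns to each decision state a sign $\sigma_i$, with $\sigma_i=1$ if action 1 is go and $\sigma_i=-1$ otherwise. The scheme may be designed with knowledge of everything except the labelling.

### 4.2. Balanced policies

Call a policy *balanced* if, in every layer, the probability of stop averaged over the $W$ states is at least $1/4$.

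Each layer is entered at a uniform state. Under a balanced policy, a cycle therefore contains at least $q$ go actions with probability at most $(3/4)^q$. The lotteries have mean zero, so $0\le R_\pi\le3\eta$. With probability at least $1/4$ the policy stops in the first layer, after which the cycle has expected duration at least $2L$. Hence $T_\pi\ge L/2$ and

$$0\le\rho_\pi\le6\eta/L.\tag{3}$$

Always choosing go earns $\eta L/(L+1)$ per unit time. Since $L\ge25$, every balanced policy has loss greater than $\eta/2=\varepsilon$.

The idea of the example is as follows. Under a balanced policy, go is better than stop by only $O(\eta)$, because a later state will soon stop. In $n$ sweeps a waiting state produces about $n/L$ lotteries, so an accurate estimate of the value of stop has noise of order at least $L^{3/2}/\sqrt n$. Until $n$ is of order $L^3/\eta^2$, a state cannot tell its actions apart, and the next policy is balanced again. The proof must also exclude the possibility that states learn their labels from one another.

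## 5. Lower bound analysis

For two laws, let $d^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and let $\mathrm{TV}$ be the total variation distance. Recall that $d$ is a metric, that $\mathrm{TV}\le d$, and that $d^2$ is jointly convex and subadditive over products. If $X$ has law $\mu$, write $\mu^-$ for the law of $-X$. The Fisher information of a variable $X$ with density $p$ is $I(X)=4\int((\sqrt p)')^2$. We need the following result of Stam (1959) and Blachman (1965).

**Theorem 1.** *If $X$ and $Y$ are independent and have finite Fisher information, then $1/I(X+Y)\ge1/I(X)+1/I(Y)$.*

*Remark 1.* A lottery has Fisher information $10$. By the Cauchy–Schwarz inequality, $d^2(X,X+x)\le x^2I(X)/4$. Thus, if $X=\sum c_mU_m$ is a nonzero linear combination of lotteries,

$$d^2(X,X+x)\le\frac{5x^2}{2\sum c_m^2}.\tag{4}$$

Our main result follows.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Given $H\ge100$, $0<\varepsilon\le1/2$ and $b\ge0$, there is a width $W$, polynomially bounded in $H$, $1/\varepsilon$ and $b$, such that these statements hold for every restart scheme with $b$-bit messages.*

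*(a) Let $\kappa=L$ and $N\le cH^2/\varepsilon^2$. Then for some labelling, with probability at least $0.9$, all of $\pi_1,\dots,\pi_{K+1}$ have loss greater than $\varepsilon$.*

*(b) Let $\kappa=1$ and $N\le cH^3/\varepsilon^2$, and let every evaluator be $H$-accurate. Then the same conclusion holds.*

*(c) Suppose that the rules use only the latest phase's differences, together with the messages. Then in (a) and (b) it suffices that $\max_kn_k$, rather than $N$, obey the stated bound. In this case $W$ also depends polynomially on $K$.*

*Remark 2.* Every policy generated is bad, so selecting among them afterwards does not help. Part (c) applies to the greedy rule and bounds the phase length that it needs.

**Proof of Theorem 2:** Draw the signs $\sigma_i$ independently and uniformly, and condition on the scheme's seed. We show that all the policies are balanced with probability at least $0.9$. Averaging over the seed and the signs then yields the required labelling.

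We may assume that no evaluator produces the empty list. Conditioning on a nonempty list multiplies all outputs by a known constant, which the rules can undo. An evaluator whose list is always empty can be replaced by any other and ignored. In (b), accuracy refers to the evaluator before this normalization.

*A single phase.* Fix a balanced policy, a number $\rho$ with $|\rho|\le7\eta/L$, and an evaluator on $n$ sweeps. By (3), the bound on $\rho$ holds in every phase whose policy is balanced. Put

$$D_i=Q(i,\text{go})-Q(i,\text{stop}).$$

The rule at $i$ observes $\sigma_iD_i$. All states in a given layer have the same law of $D_i$, which we call $\bar f$. Let $p=2$ in case (a) and $p=3$ in case (b). The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 1.** *There is an absolute constant $C_0$ such that $d^2(\bar f,\bar f^-)\le C_0\varepsilon^2n/H^p$.*

**Lemma 2.** *Given the samples of the later layers and their waiting states, the variables $D_i$ of a layer are independent with a common density $f$. This density is $2n^2$-Lipschitz and vanishes outside $[-4nL,4nL]$. Moreover,*

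$$E\,\mathrm{TV}(f,\bar f)\le32n^4L^3/\sqrt W.$$

Take $c=\min\{1,1/(16C_0)\}$ and put $e_k=C_0\varepsilon^2n_k/H^p$. In (a) and (b), $\sum_ke_k\le1/16$.

*Reduction to finitely many laws.* Let $\alpha=1/(1000KL)$. Let $\mathcal F_k$ be the set of $2n_k^2$-Lipschitz densities $g$ that vanish outside $[-4n_kL,4n_kL]$ and satisfy $d^2(g,g^-)\le e_k$. Since $\bar f=Ef$, the lemmas give $\bar f\in\mathcal F_k$ whenever $\pi_k$ is balanced.

A member of $\mathcal F_k$ is determined to within $\alpha$ in total variation by its values on a grid of polynomially many points, rounded to inverse polynomial precision. Choose one member for each pattern of rounded values that occurs. This gives an $\alpha$-net $\mathcal N_k\subset\mathcal F_k$ with $\log|\mathcal N_k|$ polynomially bounded in $n_k$, $L$ and $1/\alpha$.

Take $W$ large enough that the bound in Lemma 2 is at most $\alpha$ in every phase, and fix a layer. If $\pi_k$ is balanced, choose $g_k\in\mathcal N_k$ within $\alpha$ of $\bar f$. This choice is determined before the sweeps of phase $k$ are drawn. Given the samples of the later layers, couple each $D_i$ maximally, and independently across $i$, to a variable $Y_{ik}$ with density $g_k$. Conditional on the past, including all the signs, we then have two properties:

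1. The $Y_{ik}$ of the layer are independent with density $g_k$.
2. Each $Y_{ik}$ differs from the corresponding $D_i$ with probability at most $2\alpha$.

If $\pi_k$ is not balanced, choose any $g_k\in\mathcal N_k$ and draw the $Y_{ik}$ independently from it.

Call a state *exceptional* if its coupling fails in some balanced phase. The expected fraction of exceptional states in the layer is at most $2K\alpha$. By Markov's inequality, this fraction exceeds $1/16$ with probability at most $0.032/L$.

*A fixed sequence of laws and messages.* Fix $k\in\{0,\dots,K\}$, densities $g_1,\dots,g_k$ from the nets, and $k$ messages. Consider an ideal experiment in which the signs are uniform, $Y_{ik'}$ has density $g_{k'}$, and all these variables are independent.

Write $Y_i=(Y_{i1},\dots,Y_{ik})$, and let $F_i(x)\in[0,1]$ be the probability that the rule at $i$ gives to action 1 on observations $x$. The resulting probability of stop is $1-F_i(Y_i)$ if $\sigma_i=1$, and $F_i(-Y_i)$ otherwise. Its expectation is at least

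$$\frac12-\frac12\mathrm{TV}(Y_i,-Y_i)\ge\frac12-\frac12\Big(\sum_{k'\le k}e_{k'}\Big)^{1/2}\ge\frac38.\tag{5}$$

Let $\mathcal E$ be the event that the average of these $W$ stop probabilities is below $5/16$. By Hoeffding's inequality, $\mathcal E$ has probability at most $e^{-W/128}$ in the ideal experiment.

*The adaptively chosen sequence.* In the real process, the densities and messages may depend on the signs and on earlier observations. Nevertheless, the probability that they equal the fixed sequence and that $\mathcal E$ occurs is at most $e^{-W/128}$.

To see this, let $\Phi_j$ be the ideal conditional probability of $\mathcal E$ given the signs and the $Y$ variables of the first $j$ phases, evaluated on the real process. Let $\chi_j$ indicate that the first $j$ densities agree with the fixed sequence. The value of $\chi_j$ is known before the sweeps of phase $j$, so property 1 gives

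$$E[\chi_j\Phi_j]=E[\chi_j\Phi_{j-1}]\le E[\chi_{j-1}\Phi_{j-1}].$$

Iterating, $E[\chi_k\mathbf 1_{\mathcal E}]\le E\Phi_0\le e^{-W/128}$. Requiring the messages to agree as well can only lower the probability.

Now take a union bound over layers, values of $k$, and sequences. The probability that $\mathcal E$ ever occurs for the realized sequence is at most

$$L(K+1)\,2^{bK}\prod_{k=1}^K|\mathcal N_k|\;e^{-W/128}.$$

This is at most $0.05$ for some $W$ polynomially bounded in $K$, $\max_kn_k$, $L$ and $b$. In (a) and (b), both $K$ and $\max_kn_k$ are at most $H^3/\varepsilon^2$, so one width serves for all schemes.

*Conclusion.* With probability at least $1-0.032-0.05>0.9$, no event $\mathcal E$ occurs and no layer has more than $W/16$ exceptional states. Assume this. Suppose that $\pi_1,\dots,\pi_k$ are balanced, where $k\ge0$. Every state that is not exceptional has then observed exactly $\sigma_iY_i$. Hence the average stop probability of $\pi_{k+1}$ in each layer is at least $5/16-1/16=1/4$. By induction all the policies are balanced, and Section 4.2 gives (a) and (b).

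In (c), $F_i$ depends only on the last coordinate of its argument. The sum in (5) is then replaced by $e_k\le1/16$, and the rest of the proof is unchanged. □

## 6. Upper bounds

Let $A$ bound the number of actions in a state.

### 6.1. A restart scheme of the same order

The next argument runs an online learner at each state, following Even-Dar, Kakade and Mansour (2009). Li, Wu and Lan (2024) obtain a bound of the same cubic order for mixing MDPs. We give the proof to show that Theorem 2(b) is sharp within the class defined here.

**Theorem 3.** *There is a restart scheme with $b=0$, $H$-accurate evaluators and $N=O(AH^3\varepsilon^{-2}\log^2(H/\varepsilon))$ such that, on every problem in $\mathcal M(H)$ with at most $A$ actions per state, a policy drawn uniformly from $\pi_1,\dots,\pi_K$ has expected loss at most $5\varepsilon$.*

**Proof:** Let $\tau$ be the time until the next arrival at $s$. From any instant, a decision epoch occurs within time $H$. From that epoch, $s$ is reached within time $2H$ with probability at least $1/2$. Thus $\Pr(\tau>3Hq)\le2^{-q}$ for integers $q\ge0$. Choose $\ell=O(H\log(H/\varepsilon))$ so that $2E[\tau\mathbf 1_{\tau>\ell}]\le\varepsilon$.

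Each phase consists of $\lceil C\log H\rceil$ disjoint blocks of $\ell$ sweeps, and the evaluator picks a block uniformly. A trajectory makes at most $\tau$ jumps, so the bias of $Q_k(i,a)$ given the past is at most

$$|\rho_k-\rho_{\pi_k}|\,E\tau+2E[\tau\mathbf 1_{\tau>\ell}]\le2\varepsilon.\tag{6}$$

Each return is at most $3\tau$ in absolute value. By Jensen's inequality, the block estimates are subexponential with scale $CH$, and they are independent. Hence $EQ_k(i,a)^2\le CH^2$, and Bernstein's inequality gives (2).

Let $\pi_{k+1}(\cdot|i)$ be the Euclidean projection of $\pi_k(\cdot|i)+\gamma Q_k(i,\cdot)$ onto the probability simplex. Adding a constant to $Q_k(i,\cdot)$ does not change the projection, so Step 4 permits this rule. Fix an action $a$ and telescope the squared distance to the point mass at $a$, as in Zinkevich (2003):

$$\sum_k\Big(Q_k(i,a)-\sum_{a'}\pi_k(a'|i)Q_k(i,a')\Big)\le\frac1\gamma+\frac\gamma2\sum_k\|Q_k(i,\cdot)\|_2^2.$$

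With $K=\lceil CAH^2/\varepsilon^2\rceil$ and $\gamma=(AH^2K)^{-1/2}$, the right side has expectation at most $K\varepsilon$. Put $h_\pi(i)=\sum_a\pi(a|i)Q_\pi(i,a)$, and let $\pi^*$ be a deterministic optimal policy. By (6), for every $i$,

$$\frac1K\sum_kE\big[Q_{\pi_k}(i,\pi^*(i))-h_{\pi_k}(i)\big]\le5\varepsilon.\tag{7}$$

For any $\pi$, sum $Q_\pi(i,\pi^*(i))-h_\pi(i)$ over the states visited in one cycle of $\pi^*$. Since $h_\pi(s)=0$, the expectation telescopes to $(\rho^*-\rho_\pi)T_{\pi^*}$. The expected number of terms is at most $T_{\pi^*}$. The theorem now follows from (7). □

### 6.2. Uniformization with estimated times

We use the following result of Zurek and Chen (2026). Consider a weakly communicating MDP with known rewards in $[0,1]$, whose optimal bias has span at most a known $H'$. Then $O(H'\varepsilon^{-2}\log(|S|A/\delta))$ samples per pair suffice to find a deterministic policy with loss at most $\varepsilon$, with probability at least $1-\delta$. The transformation of Schweitzer (1971) carries this over to our class. Simulating the transformed problem does not require the transition probabilities.

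**Theorem 4.** *There is an algorithm that uses $O(H\varepsilon^{-2}\log(2|S|A))$ sweeps and, on every problem in $\mathcal M(H)$, returns a policy with loss at most $5\varepsilon$ with probability at least $0.9$.*

**Proof:** Both $Er^2$ and $Et^2$ are at most $Hy$, and $y\ge1$. By Bernstein's inequality, the stated number of sweeps gives sample means with $|\hat r-\bar r|\le\varepsilon y$ and $|\hat y-y|\le\varepsilon y$ at all pairs, with probability at least $0.95$. Replacing $\bar r,y$ by $\hat r,\hat y$ changes each of $R_\pi$ and $T_\pi$ by at most $\varepsilon T_\pi$. Since $|\hat r|\le\hat y$, it changes $\rho_\pi$ by at most $2\varepsilon$.

Define an MDP with reward $\hat r(i,a)/\hat y(i,a)\in[-1,1]$. With probability $1/\hat y(i,a)$ it calls the SMDP simulator for the next state, and otherwise it stays at $i$. Every deterministic policy has the same average reward in this MDP as in the perturbed SMDP, and reaches $s$ in at most $(1+\varepsilon)H$ expected steps. The MDP is therefore weakly communicating, with optimal bias span $O(H)$. Rescale its rewards and apply the cited result with $\delta=0.05$ and new samples. The total loss is at most $2\varepsilon+\varepsilon+2\varepsilon$. □

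## 7. Conclusions

With $H$-accurate phases and a fixed number of actions, the best restart scheme needs $H^3/\varepsilon^2$ sweeps up to logarithmic factors. This is about $H^2$ times what uniformization needs. Without the accuracy requirement, a penalty of about $H$ remains on SMDPs. Learning rates and statewise processing of the $P$-factor differences therefore cannot make synchronous $Q$-$P$-Learning optimal in its use of samples.

The lower bound does not cover evaluators that carry $Q$-factors across phases or use a sample twice on one path. Nor does it cover rules that inspect the levels of the $Q$-factors or the raw transitions. We leave open whether accuracy can be dropped from Theorem 2(b), whether the number of states can be made independent of $\varepsilon$, and what the corresponding bound is for sampling along a single trajectory.

## A. Appendices

### A.1. Proof of Lemma 1

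The *skeleton* of a phase consists of the next states of all go samples and the indicators of which samples leave a waiting state. It is independent of the lotteries. Write $D_i=\Lambda+\Delta$. Here $\Lambda$ collects the stop rewards and payouts, and $\Delta$ collects the go rewards and the terms $-\rho t$. Then $\Delta$ is a function of the skeleton.

*The size of $\Delta$.* Along a fixed list, a path is a truncated trajectory of a balanced policy. After its first jump, it takes at least $q$ further go actions with probability at most $(3/4)^q$. Its duration is at most $3L$ plus a geometric variable of mean $L$. Since $|\rho|\le7\eta/L$, Jensen's inequality over lists and action draws gives

$$E\Delta^4\le C\eta^4.\tag{8}$$

*The noise.* Let $\Lambda^\circ$ be $\Lambda$ with every $[U']$ replaced by $U'$, and put $D^\circ=\Lambda^\circ+\Delta$. Given the skeleton, $\Lambda^\circ$ is a linear combination of lotteries, so its law is symmetric.

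Let $w_m$ be the probability that the list starts with $m$. Then $\sum w_m=1$. The stop lottery of $i$ in sweep $m$ has coefficient $-\kappa w_m$ in $\Lambda^\circ$.

Let $a_m$ be the average fraction of the $L$ payouts that a path from $(i,\text{stop})$ collects from the lottery of $z_i$ in sweep $m$. That lottery has coefficient $-La_m$. Paths from $(i,\text{go})$ use none of these lotteries. Put

$$G=\kappa^2\sum_mw_m^2+L^2\sum_ma_m^2.$$

Given the skeleton, $-D^\circ$ has the law of $\Lambda^\circ-\Delta$. Convexity, (4), (8) and the Cauchy–Schwarz inequality give

$$d^2(D^\circ,-D^\circ)\le10\,E[\Delta^2/G]\le C\eta^2(EG^{-2})^{1/2}.$$

The rounding error $D_i-D^\circ$ is at most $2L\theta$ in absolute value and does not depend on the stop lotteries of $i$. Condition on everything else and apply (4), using $\sum w_m^2\ge1/n$. This gives $d^2(D_i,D^\circ)\le10nL^2\theta^2$. By the triangle inequality,

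$$d^2(\bar f,\bar f^-)\le C\eta^2\left(n/L^4+(EG^{-2})^{1/2}\right).\tag{9}$$

*Case (a).* Here $G\ge L^2/n$, and the lemma follows from (9).

*Case (b).* Put $X=\sum a_m$. Consider an MDP with one action per state, in which $s$ leads to $x^+$ or $x^-$ with equal probability. State $x^\pm$ leads to a waiting state, which is left with probability $1/L$ per step. There follow $L$ payouts of $\pm1$ and a return to $s$. All other rewards are zero.

This MDP lies in $\mathcal M(H)$ and has average reward zero. The $Q$-factor at $x^+$ is $L$, and its estimate has the law of $LX$. Since $H/10\le L/2$, (2) gives

$$\Pr(X<1/2)\le H^{-6}.$$

Conditioning the evaluator on a nonempty list only increases $X$, so this bound survives the normalization. It also implies $n\ge L/2$, because a path collects at most $n$ payouts.

Let $J$ be the number of sweeps whose sample leaves $z_i$. It is binomial with parameters $n$ and $1/L$, so $EJ^2\le n/L+n^2/L^2\le3n^2/L^2$. At most $J$ of the $a_m$ are nonzero. Therefore $G\ge L^2/(4J)$ when $X\ge1/2$, while $G\ge1/n$ always. Hence

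$$(EG^{-2})^{1/2}\le\frac{4(EJ^2)^{1/2}}{L^2}+nH^{-3}\le\frac{Cn}{L^3}.$$

Substituting in (9) proves the lemma. □

### A.2. Proof of Lemma 2

For each decision state $j$, let the *block* $\xi_j$ consist of all samples of the phase at $j$ and $z_j$. The blocks are independent. For $i$ in a fixed layer, $D_i$ is the same function of $\xi_i$ and the blocks of the later layers. This proves the conditional independence and the equality of the laws.

A path has at most $n$ jumps, each contributing at most $2L$ in absolute value. Thus $|D_i|\le B$, where $B=4nL$.

Choose $m$ with $w_m\ge1/n$, and write $D_i=D'-\kappa w_mU$, where $U$ is the stop lottery of $i$ in sweep $m$. The variable $D'$ does not involve $U$. Since $|\varphi'|\le2$, the density $\psi$ of $-\kappa w_mU$ is $2n^2$-Lipschitz. The same is then true of

$$f(x)=E[\psi(x-D')\mid\text{later blocks}].$$

For a state $j$ in a later layer, let $v_j$ be the probability, over the list and $\xi_i$, that the path from $i$ which always chooses go reaches $j$. It is a function of the later blocks and does not depend on $\xi_j$. Replacing $\xi_j$ affects only paths that reach $j$, and changes each return by at most $B$. It therefore changes $f(x)$ by at most $2n^2Bv_j$.

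Fix a list, and consider two such paths that use independent copies of $\xi_i$ and the same later blocks. They enter the next layer at independent uniform states. While they are apart, they use independent samples and meet in each layer with probability $1/W$. They thus occupy the same state in a given layer with probability at most $L/W$. By Jensen's inequality over lists, the sum of $Ev_j^2$ over that layer is at most $L/W$. Summing over layers gives $\sum_jEv_j^2\le L^2/W$.

The Efron–Stein inequality bounds the variance of a function of independent blocks by half the sum of the expected squared changes caused by resampling one block (see Boucheron, Lugosi & Massart, 2013). It gives $\operatorname{Var}f(x)\le(2n^2BL)^2/W$. Consequently,

$$E\,\mathrm{TV}(f,\bar f)\le\frac12\int_{-B}^B\sqrt{\operatorname{Var}f(x)}\,dx\le\frac{2n^2B^2L}{\sqrt W}=\frac{32n^4L^3}{\sqrt W}.\qquad\square$$
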